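# Repeating a Private Query Forever with a Secret Noise Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In non-tracking web analytics, a publisher that cannot read its clients' answers adds noise to them before an aggregator counts them. When a query is repeated $T$ times, standard accounting makes this noise grow like $\sqrt T$. We show that the growth is avoidable if each client draws its answers independently in every round from a fixed private distribution, and the aggregator does not see who answered. The publisher chooses a secret noise distribution once and samples from it forever.

Fix the privacy parameters $(\epsilon,\delta)$. With $b$ buckets and at most $A$ distinct answers per client, signed noise with error $O(\sqrt{Ab})$ per bucket protects infinitely many rounds. For $A\ge\log_2 b$, this is optimal among data-independent additive noise up to a factor $O(\log^{3/2}b)$. We do not give an efficient sampler for this noise. If the publisher can only add answers, there is a threshold. Suppose that each client sends one fixed answer with a private probability of at most $p$. For $p<1/2$, a simple scheme needs a constant expected number of noise answers per bucket and round. For $p>1/2$, the optimal number is $\Theta(\log T)$.

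**Keywords:** Web Analytics, Differential Privacy, Repeated Queries, Cover Traffic

## 1. INTRODUCTION

Akkus, Chen, Hardt, Francis and Gehrke [2] designed a web analytics system that does not track users. A client visiting a website answers a query with some selection probability. The publisher mixes the encrypted answers with noise answers of its own, and the aggregator decrypts the mixture to obtain a noisy histogram.

The design enforces no privacy budget. Its authors expect queries to be repeated, for instance weekly, and argue that the accumulated loss reported by differential privacy (DP) is too pessimistic. This leaves a question open: *can a publisher that never sees an answer add noise of a fixed size, and still bound the aggregator's total knowledge over unlimited repetitions?*

The obvious attempts fail. Fresh noise from a public distribution averages out. Reusing one noise value protects the mean of each count, but leaves variances and correlations exposed. These carry private information, because a client's answers appear and disappear together. Over time, random selection thus links the answers that separate encryption was meant to unlink. A fixed population of fake clients works only if it imitates every possible client. There are $\binom bA$ answer sets and a continuum of visiting rates.

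In the limit, the aggregator learns the exact distribution of the noisy histogram. We arrange for that distribution itself to be a DP function of the population. Table 1 summarizes our results. To our knowledge, the best previous guarantees for such clients, with error independent of the population size, come from composing subsampled mechanisms [1, 12]. Their noise grows like $\sqrt T$.

**Table 1: Results for fixed $\epsilon,\delta,p$ and clients with fixed distributions. Load is the expected number of noise answers per bucket and round.**

| Clients | Noise | Upper bound | Lower bound |
|---|---|---|---|
| At most $A$ distinct answers | Signed, $T=\infty$ | Error $O(\sqrt{Ab})$ | $\Omega(\sqrt{Ab}/\log^{3/2}b)$ if $A\ge\log_2b$ |
| One fixed answer, $p<1/2$ | Add-only, $T=\infty$ | Load and error $O(1)$ | |
| One fixed answer, $p>1/2$ | Add-only, $T$ rounds | Load $O(\log T)$, error $O(1)$ | Load $\Omega(\log T)$ |

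Section 2 defines the model. Sections 3 and 4 describe the noise schemes, and Section 5 describes the attacks behind the lower bounds. Section 6 gives a numerical example, Section 7 covers related work, and Section 8 concludes. The appendices contain the formal statements and proofs.

## 2. GOALS AND ASSUMPTIONS

### 2.1 Functionality Goals

A *client* is a probability distribution $\mu$ on $\{x\in\mathbb Z^b:\|x\|_2\le\Delta\}$, where $\Delta\ge1$. A *population* is a finite list of clients. In round $t$, client $i$ contributes $X_{i,t}\sim\mu_i$, independently over $i$ and $t$. The value $0$ means that it did not answer. The aggregator sees

$$Y_t=\sum_i X_{i,t}+N_t .$$

If clients send at most $A$ distinct answers, then $\Delta=\sqrt A$. The repeated 'null' and 'N/A' answers of [2] can be made distinct by giving each of them $A$ bucket IDs. A *single-answer client with rate $q$* sends one fixed answer with probability $q$, and nothing otherwise. Both the answer and $q$ are private.

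A *noise scheme* is a random sequence $(N_t)$ in $\mathbb Z^b$. It may be arbitrarily correlated across rounds and buckets, but depends neither on the population nor on the $X_{i,t}$. It has *error* $\sigma$ if $\mathbb E N_{t,j}^2\le\sigma^2$ for all $t,j$. Thus, error is measured against each round's actual counts.

A scheme is *add-only* with integer offset $o$ if always $N_{t,j}\ge-o$. As in [2], the publisher then sends $N_{t,j}+o$ noise answers, and the aggregator subtracts $o$. The *load* is $\sup_{t,j}\mathbb E[N_{t,j}+o]$. We want small error and small load for populations of any size.

### 2.2 User Privacy Goals

Populations are neighbors if they differ by adding, removing or replacing one client. A scheme is *$(\epsilon,\delta)$-DP for $T$ rounds*, with $T\le\infty$, if all neighbors $D,D'$ and all events $E$ satisfy

$$\Pr_D[(Y_t)_{t\le T}\in E]\le e^\epsilon\Pr_{D'}[(Y_t)_{t\le T}\in E]+\delta .$$

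Throughout, $0<\epsilon\le1$, $0<\delta\le1/4$ and $\Lambda=\ln(1/\delta)$. The letters $C,c$ denote positive absolute constants, whose values may change from line to line.

### 2.3 Non-goals

We protect clients from the aggregator, and hence from outsiders who see only results derived from its counts. We make no new claim about privacy against the publisher, which knows who answered. We do not model the audit traffic of [2].

### 2.4 Trust Assumptions

The publisher generates its noise correctly and keeps it secret. The aggregator may know the distributions of all other clients, but has no side information about the draws $X_{i,t}$. Privacy amplification by sampling requires a similar secrecy.

## 3. SYSTEM OVERVIEW

When independent random vectors are added, the logarithms of their characteristic functions add. The publisher therefore has a way to perturb the aggregator's limiting knowledge without seeing any data. It draws a random function $F$ once. In each round, it samples noise whose characteristic function is a public factor times $e^F$. The aggregator can then learn at most

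$$F+\sum_i\ln\widehat{\mu_i},$$

which is one noisy sum, released once.

There are two obstacles. First, $\widehat{\mu_i}$ may vanish, so that its logarithm is unbounded. We choose a public factor that is zero outside a small band of frequencies. Second, multiplying a characteristic function by a random $e^F$ need not give a characteristic function. Our main lemma shows that, for a suitable public factor, a bound on the Euclidean norm of $\nabla F$ suffices. The function $F$ itself may be large, and this is what gives the nearly optimal dependence on $b$.

## 4. DESIGN DETAILS

### 4.1 Background

We use the following standard facts.

**(F1)** Adding independent $\mathrm{Lap}(\beta_r)$ noise to coordinates that each change by at most 1 is $(\sum_r1/\beta_r)$-DP [8]. Adding independent $N(0,\tau^2)$ noise to a sequence with $\ell_2$ sensitivity 1 is $(\epsilon,\delta/2)$-DP for
$$\tau=(2/\epsilon)\sqrt{\ln(4/\delta)} .$$
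This also holds for infinite sequences [15]: a shift of norm $d\le1$ has privacy loss distributed as $N(d^2/2\tau^2,d^2/\tau^2)$.

**(F2)** A mechanism within total variation distance $\beta$ of an $(\epsilon,\delta_0)$-DP mechanism on every input is $(\epsilon,\delta_0+4\beta)$-DP, since $1+e^\epsilon<4$.

**(F3)** If $H$ is a real $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}H\le L^2$ and $\mathbb Ee^{t(H-\mathbb EH)}\le e^{t^2L^2/2}$ [4].

**(F4)** (Sudakov–Fernique [22].) If centered Gaussian processes satisfy $\mathbb E(P_u-P_v)^2\le\mathbb E(Q_u-Q_v)^2$ for all $u,v$, then $\mathbb E\sup P\le\mathbb E\sup Q$.

### 4.2 Noise for Single-Answer Queries

Suppose that all rates are at most $p<1/2$. The selection probability of [2] can enforce this bound, however often a client visits. The publisher sends noise answers in bursts, with a secret rate for each burst size.

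**Algorithm 1: BurstNoise** (independently for each bucket)

1. Put $\gamma=p/(1-p)$. For $r\ge1$, put $\beta_r=2r(r+1)/\epsilon$ and $o_r=\beta_r\ln(4r(r+1)/\delta)$.
2. Once, draw independent $Z_r\sim\mathrm{Lap}(\beta_r)$, and store $L_r=(\gamma^r/r)\max(o_r+Z_r,0)$.
3. In every round, draw fresh independent $P_r\sim\mathrm{Poisson}(L_r)$, and add $\sum_r rP_r$ noise answers.

The offset is the unconditional mean of this number, rounded to an integer. By Theorem 1 in Appendix A, BurstNoise protects infinitely many rounds with load $O_p(\Lambda/\epsilon)$. This is the order of the load that [2] uses for one round.

### 4.3 Noise for General Queries

Let $g(x)=6(x-\sin x)/x^3$, with $g(0)=1$. For a scale $\lambda\ge1$ and an integer $m\ge1$, define a distribution $\nu$ on $\mathbb Z$ by

$$\nu(y)\propto f(y/\lambda),\qquad f(x)=g(x)^2\,g(x/m)^m .$$

Let $\psi(\omega)=\sum_y\nu(y)e^{i\omega y}$ for $\omega\in[-\pi,\pi]$. For a sequence of real tensors $\theta=(\theta_k)_{k\ge1}$, with $\theta_k\in(\mathbb R^b)^{\otimes k}$, put

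$$F_\theta(s)=\sum_{k\ge1}\langle\theta_k,(4\Delta s)^{\otimes k}\rangle,\qquad s\in\mathbb C^b .$$

The pairing is bilinear. Let $R=15\kappa/\lambda$, where $\kappa$ is the absolute constant of Lemma 1, and let $\mathbb D=\{s:\max_j|s_j|\le R\}$. Call $\theta$ *good* if the series converges uniformly on a neighborhood of $\mathbb D$, and $\|\nabla F_\theta\|_2\le1/(16R)$ on $\mathbb D$.

**Algorithm 2: SecretNoise**

1. Put $\lambda=C_0\Delta\tau\sqrt{b+\ln(16/\delta)}$, for a large absolute constant $C_0$.
2. Once, draw $\theta$ with independent $N(0,\tau^2)$ entries. If it is not good, replace it by $0$.
3. In every round, draw $N_t$ independently from the distribution on $\mathbb Z^b$ with characteristic function
$$e^{F_\theta(i\omega)}\prod_j\psi(\omega_j),\tag{1}$$
understood as $0$ wherever the product vanishes.

Theorem 2 in Appendix B shows that this distribution exists. With $m=1$, the scheme protects infinitely many rounds with error $O(\lambda)$. For finite $T$, a larger $m$ and clipping make it add-only. The offset is then $O(\lambda\ln(bT/\delta))$, while the error remains $O(\lambda)$.

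### 4.4 Changing Populations

Real clients join, leave and change their data. A single secret $\theta$ would expose such changes. We can instead generate the secret with the binary tree mechanism [6, 9]. If each client changes at most $w$ times, the error grows by a factor of $\sqrt w$ times a polylogarithm of $T$ (Theorem 3).

## 5. ANALYSIS

### 5.1 Attacking Add-Only Noise

A client with rate $q$ multiplies the generating function of its bucket's count by $1-q+qz$. For $q>1/2$, this factor has a zero inside the unit disc. Nonnegative noise has a generating function that is analytic there, so it cannot remove the zero. It can only be small at most places where such a zero could lie, which forces a large mean. Theorem 4 in Appendix C derives a load of $\Omega_p(\log T)$ from this observation.

### 5.2 Attacking Queries with Many Buckets

With enough rounds, the aggregator measures the interaction within each $k$-tuple of buckets. A client with several answers shifts the interactions of the tuples that it covers. There are about $b^k$ tuples, but a distribution on $\mathbb Z^b$ with small variance cannot vary all their interactions freely. The aggregator can therefore fit the noise's contribution and search the residual for the client.

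Theorem 5 in Appendix D gives $\sigma^2\ge cAb^{1-1/k}/k^3$ for large $b$ and even $k\le\min(A,\log_2b)$. Already with two answers per client, unlimited repetition requires error $\Omega(b^{1/4})$.

## 6. EXAMPLE SCENARIO

Take a single-answer query with $\epsilon=0.5$ and $\delta=2\times10^{-8}$. The formula of [2] gives an offset of 66 and a noise standard deviation of about 5.7. That guarantee covers one round and takes no credit for sampling.

Let the selection probability be $0.05$, one of the values simulated in [2]. Then $\gamma=1/19$, and the formulas in Appendix A give BurstNoise a load of

$$8.34+1.39+0.15+\dots\approx9.9$$

and a standard deviation of about 3.5. Under the assumptions of Section 2, the same $(\epsilon,\delta)$ now covers every future round.

For a finite lifetime, only a few rates need to be stored. Omitting bursts larger than $r_0$ changes a bucket's $T$-round distribution by at most $T\sum_{r>r_0}\mathbb EL_r$ in total variation. This quantity decays exponentially in $r_0$.

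## 7. RELATED WORK

Long-term observation is known to defeat mixing through statistical disclosure attacks [7, 19]. Vuvuzela [21] counters it with DP cover traffic and composes the guarantee over rounds. The closest recent work is by Feldman, McMillan and Talwar [12], who mask the sizes of sampled batches with dummies drawn from a fixed public distribution. At a fixed sampling rate, their load for $T$ private counts is $\tilde O(\sqrt T)$. Their analysis, like [1], also covers adaptively changing queries, which ours does not. For a repeated query, we replace $\sqrt T$ by a constant or by $\log T$.

Memoization in RAPPOR [11] and the protocol of Joseph et al. [16] limit long-term privacy loss in the local model, where the error of a count grows with the population. The latter also assumes that users draw from rarely changing distributions. Diffix [14] reuses noise values to prevent averaging. Coupled-worlds privacy [3] is a general framework for exploiting an adversary's uncertainty about the data. Our schemes need no lower bound on the randomness of the other clients.

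Several of our ingredients are known. That band-limited noise makes different distributions indistinguishable goes back to Khintchine [13, Ch. XV]. The signed compound Poisson expansion behind BurstNoise is standard for quasi-infinitely divisible distributions [18]. Gaussian noise on functions appears in [15]. The attack of Section 5.2 combines a tracing test [5, 10] with the least squares analysis of the projection mechanism [20]. Its width estimate is of Kahane–Salem–Zygmund type [17].

## 8. CONCLUSION & FUTURE WORK

For clients with fixed distributions and hidden, independent participation, a blind publisher can give a lifetime guarantee against the aggregator with noise of a fixed size.

Several questions remain. SecretNoise is an existence result, and we have no efficient sampler for many buckets. For constant even $A$, the optimal variance lies between $b^{1-1/A}$ and $b$, up to constant factors. We have not determined the add-only load at exactly $p=1/2$. Finally, our proofs do not cover visits that are correlated across rounds or across clients.

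# APPENDIX

## A. ANALYSIS OF BURST NOISE

**THEOREM 1.** *For single-answer clients with rates at most $p<1/2$, BurstNoise is $(\epsilon,\delta)$-DP for infinitely many rounds. Its load is $O_p(\Lambda/\epsilon)$, and its error is $O_p(1/\epsilon+\sqrt{\Lambda/\epsilon})$.*

PROOF. For $q\le p$ and $|z|\le1$, expanding the logarithm gives

$$1-q+qz=\exp\sum_{r\ge1}a_r(q)(z^r-1),\qquad a_r(q)=\frac{(-1)^{r+1}}r\Big(\frac q{1-q}\Big)^r .$$

Note that $|a_r(q)|\le\gamma^r/r$. Consider a bucket whose clients have rates $q_i$. Given $(L_r)$, its totals before subtraction of the offset are independent across rounds, with generating function

$$\exp\sum_{r\ge1}\Big(L_r+\sum_ia_r(q_i)\Big)(z^r-1).\tag{2}$$

Define an ideal mechanism that first computes, for all $r$,

$$(\gamma^r/r)(o_r+Z_r)+\sum_ia_r(q_i).$$

It uses these numbers as the coefficients in (2), and samples every round from the result. It outputs zeros if they define no distribution. By (F1), adding or removing a client costs $\sum_r1/\beta_r=\epsilon/2$. Replacing a client costs at most $\epsilon$.

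In one bucket, the real and ideal mechanisms can be coupled to agree unless $o_r+Z_r<0$ for some $r$. This event has probability at most $\sum_r\delta/(8r(r+1))=\delta/8$. Neighbors differ in at most two buckets, and the other buckets are independent of these. Applying (F2) to the two buckets gives $(\epsilon,\delta)$-DP.

The number $W$ of noise answers satisfies

$$\mathbb EW=\sum_rr\,\mathbb EL_r\le\sum_r\gamma^r(o_r+\beta_r),$$

$$\operatorname{Var}W=\sum_rr^2(\mathbb EL_r+\operatorname{Var}L_r)\le\sum_r\big(r\gamma^r(o_r+\beta_r)+2\gamma^{2r}\beta_r^2\big).$$

Both claimed bounds follow from $\gamma<1$. □

## B. ANALYSIS OF SECRET NOISE

**THEOREM 2.** *For clients supported on $\|x\|_2\le\Delta$, SecretNoise with $m=1$ is well defined and $(\epsilon,\delta)$-DP for infinitely many rounds. Its error is*

$$O(\lambda)=O\big(\Delta\sqrt{(b+\Lambda)\Lambda}\,/\epsilon\big).$$

*For every finite $T$, there is an add-only scheme that is $(\epsilon,\delta)$-DP for $T$ rounds, with error $O(\lambda)$ and with offset and load $O(\lambda\ln(bT/\delta))$.*

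We prove four lemmas first.

**LEMMA 1.** *There is an absolute constant $\kappa\ge1$ such that the following hold for all $\lambda\ge1$ and all integers $m\ge1$.*

*(a) $\nu(y)>0$ for every $y$, and $\psi$ vanishes outside $[-3/\lambda,3/\lambda]$.*

*(b) The numbers*
$$\rho_r(y)=\frac1{2\pi\nu(y)}\int_{-\pi}^{\pi}(i\omega)^r\psi(\omega)e^{-i\omega y}\,d\omega$$
*are real, with $\rho_0(y)=1$ and $|\rho_r(y)|\le(3\kappa/\lambda)^r=(R/5)^r$.*

*(c) $\sum_yy^2\nu(y)\le C\lambda^2$ and $\nu\{|y|\ge5\lambda m\}\le Ce^{-m}$.*

PROOF. Integration by parts gives

$$g(x)=\tfrac32\int_{-1}^1(1-|t|)^2e^{ixt}\,dt .$$

Together with the closed form of $g$, this shows that $0<g\le1$ and $c\le(1+x^2)g(x)\le C$.

For $r\ge1$, the function $t^r(1-|t|)^2$ is continuously differentiable. It vanishes with its derivative at $\pm1$, and its second derivative is bounded by $Cr^2$ away from $0$. Differentiating under the integral and integrating by parts twice, we get

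$$|g^{(r)}(x)|\le Cr^2/(1+x^2)\le\kappa^rg(x)$$

for a suitable $\kappa$. By the Leibniz rule,

$$|f^{(r)}|\le(2\kappa+m\cdot\kappa/m)^rf=(3\kappa)^rf .$$

The function $f$ is the Fourier transform of a convolution of continuous densities, and this convolution is supported in $[-3,3]$. Since $3/\lambda<\pi$, the summable sequence $\nu(y)$ consists of the Fourier coefficients of a continuous function supported in $[-3/\lambda,3/\lambda]$. That function is $\psi$, which proves (a). Differentiating the same integral representation gives

$$\rho_r(y)=(-1/\lambda)^rf^{(r)}(y/\lambda)/f(y/\lambda),$$

which proves (b).

For (c), the derivative bound implies $f(x)\ge e^{-3\kappa|x|}$, so $\sum_yf(y/\lambda)\ge c\lambda$. Also, $f(x)\le g(x)^2\le C(1+x^2)^{-2}$, which bounds the second moment. For $|x|\ge5$ we have $g(x)\le36/125<1/e$. Hence $f(x)\le e^{-m}g(x)^2$ for $|x|\ge5m$, which bounds the tail. □

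**LEMMA 2 (POSITIVITY).** *If $\theta$ is good, then (1) is the characteristic function of a probability distribution $\nu_\theta$ on $\mathbb Z^b$. Each one-dimensional marginal of $\nu_\theta$ is at most $e^{1/16}\nu$ pointwise.*

PROOF. Write $F=F_\theta$, and let $\nu_\theta(y)$ be the inverse Fourier coefficient of (1). Fix $y\in\mathbb Z^b$. Let $U_j=Re^{i\phi_j}$ be independent, where $\phi_j$ has density

$$1+2\sum_{r\ge1}\rho_r(y_j)R^{-r}\cos(r\phi)$$

relative to the uniform distribution on $[0,2\pi]$. By Lemma 1(b), this density lies in $[1/2,3/2]$. By orthogonality, $\mathbb EU_j^r=\rho_r(y_j)$ for all $r\ge0$.

The Taylor series of $e^F$ converges absolutely and uniformly on $\mathbb D$. This set contains $i\omega$ whenever $\prod_j\psi(\omega_j)\ne0$. Integrating term by term gives

$$\nu_\theta(y)=\mathbb E\big[e^{F(U)}\big]\prod_j\nu(y_j).\tag{3}$$

Both $\mathbb Ee^{F(U)}$ and $\mathbb EF(U)$ are real, because the Taylor coefficients and the $\rho_r$ are real.

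The quantile function of $\phi_j$ is $4\pi$-Lipschitz, and the Gaussian distribution function is $(2\pi)^{-1/2}$-Lipschitz. We can thus write each $\phi_j$ as a $2\sqrt{2\pi}$-Lipschitz function of its own standard Gaussian variable. Put $W=F(U)-\mathbb EF(U)$. As functions of the Gaussian vector, the real and imaginary parts of $W$ have Lipschitz constant at most

$$2\sqrt{2\pi}\,R\sup_{\mathbb D}\|\nabla F\|_2<1/3 .$$

We have $|e^W-1|\le|W|\max(1,e^{\operatorname{Re}W})$. By Cauchy–Schwarz and (F3),

$$\mathbb E|e^W-1|\le\sqrt{2/9}\,\sqrt{1+e^{2/9}}<1 .$$

The real number $\mathbb Ee^W$ is therefore positive, and so is $\mathbb Ee^{F(U)}=e^{\mathbb EF(U)}\mathbb Ee^W$.

By (3), $\nu_\theta$ is positive and summable. Its Fourier series equals the continuous function (1), whose value at $0$ is 1. Hence it is a probability distribution.

Its $j$th marginal has characteristic function $e^{F(i\omega e_j)}\psi(\omega)$. Apply (3) in one dimension, and use $|F(ue_j)|\le1/16$ for $|u|\le R$. This gives the last claim. □

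**LEMMA 3.** *For every client $\mu$, there is a sequence of real tensors $\chi(\mu)$, of total $\ell_2$ norm at most $1/2$, such that*

$$\mathbb E_{X\sim\mu}e^{\langle s,X\rangle}=e^{F_{\chi(\mu)}(s)}\quad\text{for }\|s\|_2\le1/(4\Delta).$$

*A client that never answers has $\chi(\mu)=0$.*

PROOF. Multiply tensor sequences by $(\theta\theta')_k=\sum_l\theta_l\otimes\theta'_{k-l}$. The norm $\|\theta\|_*=\sum_k\|\theta_k\|_2$ is submultiplicative and dominates the $\ell_2$ norm. On the stated ball, $|F_\theta|\le\|\theta\|_*$ and $F_{\theta\theta'}=F_\theta F_{\theta'}$.

Put $M_k=\mathbb EX^{\otimes k}/(k!(4\Delta)^k)$. Then $\mathbb Ee^{\langle s,X\rangle}=1+F_M(s)$ and $\|M\|_*\le e^{1/4}-1<0.29$. Take

$$\chi(\mu)=\sum_{r\ge1}(-1)^{r+1}M^r/r .$$

Its norm is at most $-\ln0.71<1/2$. □

**LEMMA 4.** *Let $\theta$ have independent centered Gaussian entries with a common standard deviation of at most $\tau'$, where $\tau'\ge1$. If $\lambda\ge C_0\Delta\tau'\sqrt{b+\ln(1/\beta)}$, then $\theta$ is good with probability at least $1-\beta$.*

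PROOF. Put $B=b+\ln(1/\beta)$. Take a $1/2$-net of the real unit sphere with at most $5^b$ points. By a Gaussian tail bound and a union bound, except with probability $\beta2^{-k}$, every $k$-tuple of net points satisfies

$$|\langle\theta_k,v_1\otimes\dots\otimes v_k\rangle|\le C\tau'\sqrt{kB}.$$

Assume that this holds for all $k$. Passing to arbitrary real unit vectors costs a factor 2 per argument. Passing to complex unit vectors costs a further $\sqrt2$ per argument.

Since $2^{3/2}<4$, the series $F_\theta$ converges uniformly for $\|4\Delta s\|_2\le1/4$. For $\|4\Delta s\|_2\le1/8$,

$$\|\nabla F_\theta(s)\|_2\le4\Delta\sum_kk\,8^{1-k}\,2^{3k/2}\,C\tau'\sqrt{kB}\le C\Delta\tau'\sqrt B .$$

For large $C_0$, the right side is at most $1/(16R)$. We also have $4\Delta R\sqrt b\le1/8$, so the bound applies throughout $\mathbb D$. □

PROOF OF THEOREM 2. Lemma 2 shows that the scheme is well defined. With Lemma 1(c), it bounds the error by $O(\lambda)$, for every $m$.

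Let $\theta$ be the Gaussian draw before any replacement, and put

$$\theta^*=\theta+\sum_i\chi(\mu_i).$$

By Lemma 3, the sum has sensitivity at most 1. By (F1), releasing $\theta^*$ is $(\epsilon,\delta/2)$-DP. Define an ideal mechanism that samples every round independently from the distribution with characteristic function

$$e^{F_{\theta^*}(i\omega)}\prod_j\psi(\omega_j),\tag{4}$$

and outputs zeros if no such distribution exists. It is a post-processing of $\theta^*$.

Condition on a good $\theta$. The real outputs $Y_t$ are then independent. Their characteristic function is (1) times the product of the clients' characteristic functions. Where $\prod_j\psi(\omega_j)\ne0$, we have $\|\omega\|_2\le R\sqrt b\le1/(4\Delta)$, so this product equals (4) by Lemma 3. Elsewhere both vanish.

The real and ideal mechanisms thus agree for good $\theta$. By Lemma 4, their total variation distance is at most $\delta/16$. Now (F2) gives $(\epsilon,\delta)$-DP.

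For finite $T$, take $m=\lceil\ln(CbT/\delta)\rceil$ and $o=\lceil5\lambda m\rceil$. Replace each $N_{t,j}$ by $\max(N_{t,j},-o)$, which does not increase the error. By Lemmas 1(c) and 2, any entry changes with total probability at most $\delta/16$. The distance to the ideal mechanism is then at most $\delta/8$, and (F2) still gives $(\epsilon,\delta)$-DP. The load is at most $o+O(\lambda)$. □

For changing populations, a client is a sequence $\mu_1,\dots,\mu_T$ of distributions, fixed in advance, with independent draws. Let $\mu_0$ be the point mass at $0$. A *change* is a round with $\mu_t\ne\mu_{t-1}$.

**THEOREM 3.** *Let $T\ge2$, and suppose that each client has at most $w\ge1$ changes. There is a scheme that is $(\epsilon,\delta)$-DP for $T$ rounds, with respect to a client's entire sequence, and has error*

$$O\big(\Delta\sqrt w\,\ln T\,\sqrt{(b+\ln(T/\delta))\Lambda}\,/\epsilon\big).$$

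PROOF. Let $\chi_t=\sum_i\chi(\mu_{i,t})$, so that $\chi_0=0$. The dyadic intervals in $[1,T]$ form at most $\ell=\lceil\log_2T\rceil+1$ levels. For each such interval $I$, draw an independent Gaussian sequence $\theta_I$ with standard deviation $2\tau\sqrt{w\ell}$. Consider releasing all the values

$$\chi_{\max I}-\chi_{\min I-1}+\theta_I .$$

A client contributes to at most $w$ of them per level, each time with norm at most 1. The sensitivity is therefore at most $2\sqrt{w\ell}$, and this release is $(\epsilon,\delta/2)$-DP.

Let $\theta^{(t)}$ be the sum of $\theta_I$ over the dyadic partition of $[1,t]$. In round $t$, sample from $\nu_{\theta^{(t)}}$, or from $\nu_0$ if $\theta^{(t)}$ is not good. Choose $\lambda$ by Lemma 4 with $\tau'=2\tau\ell\sqrt w$ and $\beta=\delta/(16T)$. Then all $\theta^{(t)}$ are good except with probability $\delta/16$.

Given good values, the rounds are independent, and $Y_t$ has characteristic function (4) with $\theta^*=\theta^{(t)}+\chi_t$. This is a sum of released values. Privacy and error follow as in Theorem 2. □

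## C. LOWER BOUND FOR ADD-ONLY NOISE

**THEOREM 4.** *Fix $p\in(1/2,1]$, and let $100<T<\infty$. Every add-only scheme that is $(1,1/2)$-DP for $T$ rounds, for single-answer clients with rates at most $p$, has load at least $c_p\ln(T/100)$, where $c_p>0$. This holds even for $b=1$. Conversely, $(\epsilon,\delta)$-DP is achievable for these clients and any $b$, with load $O((\Lambda/\epsilon)\ln(T/\delta))$ and error $O(\Lambda/\epsilon)$.*

PROOF. For the upper bound, apply Theorem 2 independently to each bucket, with $b=\Delta=1$ and parameters $(\epsilon/2,\delta/2)$. Neighbors differ in at most two buckets.

For the lower bound, fix a compact interval $I\subset(-1,-(1-p)/p)$ of positive length. Constants in this proof may depend on $I$. For $z\in I$, the rate $q=1/(1-z)$ lies in $(1/2,p)$ and satisfies $1-q+qz=0$.

We claim that every polynomial $P$ with $|P|\le1$ on the unit disc satisfies

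$$\int_I\ln\frac1{|P(z)|}\,dz\le C\ln\frac1{|P(1/2)|}.\tag{5}$$

Assume $P(1/2)\ne0$. Divide out the Blaschke factors of the zeros $a$ of $P$ in the open disc. This gives

$$\ln\frac1{|P(z)|}=H(z)+\sum_aG(z,a),$$

where $H$ is harmonic, $H\ge0$ by the maximum principle, and

$$G(z,a)=\frac12\ln\Big(1+\frac{(1-|a|^2)(1-|z|^2)}{|z-a|^2}\Big).$$

Harnack's inequality gives $H(z)\le CH(1/2)$ on $I$. The formula for $G$ gives $G(1/2,a)\ge c(1-|a|)$. We also have $\int_IG(z,a)\,dz\le C(1-|a|)$. For $a$ near the unit circle, this holds because $|z-a|$ is bounded below. For other $a$, it holds because the logarithmic singularity has a uniformly bounded integral. Summing these estimates proves (5).

Let $W_t\ge0$ be the number of noise answers in round $t$, and put $P(z)=T^{-1}\sum_tz^{W_t}$. By convexity, $P(1/2)\ge2^{-\sum_tW_t/T}$. For uniform $z\in I$, (5) yields

$$\mathbb E\ln(1/|P(z)|)\le C\cdot\text{load}.$$

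The aggregator observes the totals $Y_t+o$. Its test for $z$ accepts if

$$\Big|T^{-1}\sum_tz^{Y_t+o}\Big|\le10/\sqrt T .$$

With the empty population, Markov's inequality bounds the acceptance probability, averaged over $z$, by $C\cdot\text{load}/\ln(\sqrt T/10)$.

Now add one client with rate $1/(1-z)$. Given the noise, the terms $z^{Y_t+o}$ are independent, have mean zero and are bounded by 1. By Chebyshev's inequality, the test accepts with probability at least $0.99$. Averaging the DP inequality over $z$ gives

$$0.99\le e\,C\cdot\text{load}/\ln(\sqrt T/10)+1/2 ,$$

which proves the bound. □

## D. LOWER BOUND FOR MANY BUCKETS

**THEOREM 5.** *There are absolute constants $c,b_0>0$ with the following property. Let $b\ge b_0$ and $2\le A\le b$. Let $k$ be even, with $2\le k\le\min(A,\log_2b)$. Suppose that a noise scheme is $(1,1/2)$-DP for $T\ge b^{2k}$ rounds, for clients that send a fixed set of at most $A$ distinct answers with probability $1/2$. Then its error satisfies*

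$$\sigma^2\ge c\,A\,b^{1-1/k}/k^3 .$$

*In particular, $\sigma=\Omega(\sqrt{Ab}/\log^{3/2}b)$ when $A\ge\log_2b$.*

PROOF. The last claim follows by taking the largest admissible $k$. For the main claim, we may assume $T=b^{2k}$. Put

$$d=\lfloor b/(2k)\rfloor,\quad n=kd,\quad a=\min(\lfloor A/k\rfloor,d),\quad V=c_1\,a\,d\,n^{-1/k},$$

where $c_1=(4\pi e\cdot10^4)^{-2}$. Then $d\ge b/(4k)$ and $a\ge A/(4k)$, so $V\ge cAb^{1-1/k}/k^2$. For large $b_0$, we also have $100ak\le V\le T$. We assume $4\sigma^2\le V/(400k)$ and derive a contradiction.

**The client.** Form $n$ disjoint pairs of buckets, and keep only the difference of the two counts in each pair. From now on, $N_t$ and $Y_t$ denote these $n$ differences. Thus $\mathbb EN_{t,j}^2\le V/(400k)$.

Split the $n$ coordinates into $k$ parts of size $d$. Draw $x\in\{0,\pm1\}^n$ by independently choosing $a$ uniformly random coordinates in each part, and giving them independent uniform signs. A client realizes $x$ with $ak\le A$ distinct answers. We compare $Y_t=N_t$ with $Y_t=N_t+B_tx$, where the $B_t$ are independent fair bits.

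Let $S=(j_1,\dots,j_k)$ range over the $d^k$ tuples with one coordinate in each part. Put $v_x(S)=\prod_lx_{j_l}$. Then

$$\|v_x\|_2^2=a^k,\qquad\mathbb E_x[v_x(S)v_x(S')]=(a/d)^k\,\mathbf 1[S=S'].\tag{6}$$

**The statistic.** For an array $y=(y_t)_{t\le T}$, let $\varphi_y(\omega)=T^{-1}\sum_te^{i\langle\omega,y_t\rangle}$. Let $s_j(y)$ be the empirical variance of coordinate $j$. Draw $u$ uniformly from $[V,2V]$, and put $J(y)=\{j:s_j(y)\le u\}$.

For $\xi\in\{\pm1\}^k$, put $\omega_{S,\xi}=h\sum_l\xi_le_{j_l}$, where $h=1/(2k\sqrt V)$. If $S\subseteq J(y)$, then $\langle\omega_{S,\xi},y_t\rangle$ has empirical variance at most $1/2$. Centering it and using $\cos t\ge1-t^2/2$ gives $|\varphi_y(\omega_{S,\xi})|\ge3/4$. With $\xi$ uniform, define

$$K_S(y)=-\mathbb E_\xi\big[\xi_1\cdots\xi_k\ln|\varphi_y(\omega_{S,\xi})|\big]\quad\text{if }S\subseteq J(y),$$

and $K_S(y)=0$ otherwise.

**The signal.** The client's characteristic function has modulus $\cos(\langle\omega,x\rangle/2)$ at these frequencies. We have

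$$-\mathbb E_\xi\big[\xi_1\cdots\xi_k\ln\cos(\langle\omega_{S,\xi},x\rangle/2)\big]=\eta\,v_x(S),\tag{7}$$

where $\eta=-\mathbb E_\xi[\xi_1\cdots\xi_k\ln\cos(h\sum_l\xi_l/2)]$. Indeed, if some $x_{j_l}=0$, then averaging over $\xi_l$ gives zero. Otherwise, substitute $\xi_lx_{j_l}$ for $\xi_l$.

By the product formula for the cosine, the coefficient of $t^{2r}$ in $-\ln\cos t$ is at least $(2/\pi)^{2r}/r$. Each moment $\mathbb E[\xi_1\cdots\xi_k(\sum_l\xi_l)^{2r}]$ is nonnegative, and it equals $k!$ when $2r=k$. Keeping only that term gives

$$\eta\ge\frac2k\Big(\frac h\pi\Big)^kk!\ge(4\pi e\sqrt V)^{-k}=10^{4k}\sqrt n\,(ad)^{-k/2}.\tag{8}$$

**The possible statistics.** Fix $u$ and a set $J$ that occurs as $J(y)$. Let $\mathcal K_J$ be the closure of the bounded set $\{K(y):J(y)=J\}$. We claim that a standard Gaussian vector $G=(G_S)$ satisfies

$$\mathbb E\sup_{K\in\mathcal K_J}\langle G,K\rangle\le3\cdot2^{k/2}\sqrt{n\,d^k}.\tag{9}$$

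By the symmetry of $G$, it suffices to bound $\mathbb E\sup_y\sum_{S\subseteq J}G_S\ln|\varphi_y(\omega_{S,\xi})|$ for each fixed $\xi$. The map $z\mapsto\ln|z|$ is $4/3$-Lipschitz on $|z|\ge3/4$. Let $G'$ be an independent copy of $G$. By (F4), the expectation is at most

$$\tfrac43\,\mathbb E\sup_y\operatorname{Re}\sum_{S\subseteq J}(G_S-iG'_S)\,\varphi_y(\omega_{S,\xi}).$$

The expression inside the supremum is an average, over $t$, of values

$$\operatorname{Re}\sum_{S\subseteq J}(G_S-iG'_S)\,z_{j_1}\cdots z_{j_k},\qquad|z_1|=\dots=|z_n|=1 .$$

This function is real-affine in each $z_j$. The unit disc lies in the square with vertices $\sqrt2\{\pm1,\pm i\}$, so the function is bounded by its maximum over the $4^n$ choices of vertices. Each choice gives a centered Gaussian with variance at most $2^kd^k$. Their expected maximum is at most $\sqrt{2\cdot2^kd^k\,n\ln4}$, which proves (9).

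**The test.** Put $\tau_*=100\eta a^{k/2}$. Given $y$, the aggregator draws $u$ and $G$. It finds a point $\widehat K\in\mathcal K_{J(y)}$ nearest to $K(y)+\tau_*G$, breaking ties lexicographically. It accepts if

$$Z=\langle K(y)-\widehat K,v_x\rangle\ge\eta a^k/4 .$$

**Without the client.** Since $K(N)\in\mathcal K_{J(N)}$, the choice of $\widehat K$ implies

$$\|K(N)-\widehat K\|_2^2\le2\tau_*\langle G,\widehat K-K(N)\rangle .$$

By (9), the right side has expectation at most $6\tau_*2^{k/2}\sqrt{nd^k}$. The residual $K(N)-\widehat K$ is independent of $x$. Using (6), Markov's inequality for $Z^2$, and (8), we get

$$\Pr\big[|Z|\ge\eta a^k/4\big]\le\frac{9600\cdot2^{k/2}\sqrt n}{\eta\,(ad)^{k/2}}\le0.01 .\tag{10}$$

**With the client.** Use the same $N$, $x$ and $u$, and put $Y_t=N_t+B_tx$. We exclude three events, each of probability at most $0.01$.

1. *$J(Y)\ne J(N)$.* Only the $ak$ coordinates in the support of $x$ can change. For each of them, $s_j(Y)-s_j(N)$ is the empirical variance of $B$ plus or minus twice an empirical covariance. Given $N$, this covariance has second moment $s_j(N)/(4T)$. Hence
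$$\mathbb E|s_j(Y)-s_j(N)|\le\tfrac14+\sqrt{\mathbb Es_j(N)/T}\le1 .$$
The threshold $u$ separates one of these pairs of variances with probability at most $ak/V\le0.01$.

2. *More than a quarter of the tuples in the support of $v_x$ are not contained in $J(N)$.* Each coordinate has $\Pr[s_j(N)>V]\le1/(400k)$. The expected fraction of such tuples is thus at most $1/400$, and Markov's inequality applies.

3. *$J(Y)=J(N)=J$, but the vector*
$$E_S=K_S(Y)-K_S(N)-\eta\,v_x(S)\mathbf 1[S\subseteq J]$$
*has norm greater than $\eta a^{k/2}/4$.* Given $N$ and $x$, the value $\varphi_Y(\omega)$ has mean $\varphi_N(\omega)(1+e^{i\langle\omega,x\rangle})/2$ and variance at most $1/T$. At $\omega_{S,\xi}$ with $S\subseteq J$, both the value and its mean have modulus at least $1/2$. On this region, $\ln|z|$ is 2-Lipschitz. By (7),
$$\mathbb E\big[\|E\|_2^2\,\mathbf 1[J(Y)=J(N)]\big]\le4d^k/T .$$
By (8), the event has probability at most $64d^k/(T\eta^2a^k)\le0.01$.

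Outside these events,

$$\|K(Y)-K(N)\|_2\le\tfrac54\eta a^{k/2},\qquad\langle K(Y)-K(N),v_x\rangle\ge\tfrac12\eta a^k .$$

Condition on $N,x,u$ and $B$. By the first inequality, the Gaussian vectors $K(Y)+\tau_*G$ and $K(N)+\tau_*G$ have total variation distance at most $0.01$. Couple the two runs of the test so that these vectors agree except with that probability. When they agree, both runs choose the same $\widehat K$. By the second inequality, the client then increases $Z$ by at least $\eta a^k/2$.

Together with (10), this shows that the test accepts with probability at least $0.95$ when the client is present, and at most $0.01$ when it is absent. Averaging the DP inequality over $x$ gives $0.95\le0.01e+1/2$, a contradiction. □
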